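\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\cH{\mathcal H}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Staircase Law for the Gain of Active Learning\\ over Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels the best querying rule can save over uniform sampling, on a pool with $K$ possible labels and a worst-case labeling. Suppose that $q$ adaptive queries achieve excess loss $\eps$. For fixed $\eps<\alpha<1$ with $\alpha/\eps$ not an integer, we show that $O(q(\log K)^{1/\lfloor\alpha/\eps\rfloor})$ uniform queries achieve excess loss $\alpha$. This is optimal in both $q$ and $K$. For every fixed $T$, we construct classes on which $q$ queries in $T+1$ rounds suffice, while every $T$-round algorithm pays the full factor, whatever its sampling distributions. The same classes separate $T$ from $T+1$ rounds for estimating the losses of all classifiers.
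\end{abstract}

\section{Introduction}

A pool-based active learner uses the labels it has seen to decide which labels to request next. In the ALIS algorithm of \citet{pydi}, each round samples points with probability proportional to the square root of their \emph{pseudo-loss}, the loss of the current classifier on its worst label. The authors show that their loss bound is never larger under this rule than under uniform sampling. For the zero-one loss, however, every pseudo-loss equals one, and ALIS \emph{is} uniform sampling. We ask how much any other rule could gain. Like the pseudo-loss, our criterion guards against the worst labels.

With two labels, as in that paper, a classical covering argument limits the gain to a factor that depends only on the accuracy. With $K$ labels, it allows a factor $\log K$, the length of a label. We show that the true answer is a root of $\log K$, whose order jumps each time the target loss passes a multiple of the active learner's loss.

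We make four \emph{contributions}. (a) We convert any active learner with $q$ labels and excess loss $\eps$ into a uniform-sampling learner with $O(q(\log K)^{1/s})$ labels and excess loss just above $s\eps$. (b) We prove a matching lower bound for every $s$, against all algorithms with a fixed number of rounds. (c) For estimating the losses of all classifiers, we determine the exponent to within one step of the staircase. (d) For classes that are cheap to learn actively at every accuracy, we show that the gain can still be unbounded, but is at most polynomial in $\log\log K$.

\section{Setting}

The pool is $[n]$, and $\mu(W)=|W|/n$ for $W\subseteq[n]$. An unknown labeling $y\in[K]^n$, with $K\ge2$, is fixed in advance. A classifier is a vector $g\in[K]^n$. Its pool loss and its agreement on $W$ are
\[
L_y(g)=\mu\{i:g_i\ne y_i\},\qquad A_W(g)=\mu\{i\in W:g_i=y_i\}.
\]
We write $A=A_{[n]}$. A class $\cH\subseteq[K]^n$ is known. We use $\log$ for the logarithm to base two.

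A procedure may be randomized. In each round it queries a set of points, chosen from the labels of earlier rounds. A \emph{learner} then returns any $\hat g\in[K]^n$, and an \emph{estimator} returns a number $\hat L(h)\in[0,1]$ for each $h\in\cH$. Their \emph{excess loss} and \emph{error} are, respectively,
\[
\max_y\Big(\E L_y(\hat g)-\min_{h\in\cH}L_y(h)\Big)
\qquad\text{and}\qquad
\max_y\ \E\max_{h\in\cH}|\hat L(h)-L_y(h)|.
\]
The second quantity is the sampling term $(C)$ of \citet{pydi}, made uniform over the class and open to any estimator. Minimizing $\hat L$ turns an estimator with error $\eps/2$ into a learner with excess loss at most $\eps$.

Let $m_T(\eps)$ be the smallest label budget with which a $T$-round learner has excess loss at most $\eps$. Define $m_\infty(\eps)$ likewise with no limit on rounds. Define $m_{\rm u}(\eps)$ for \emph{uniform} procedures, which on budget $m$ label a uniformly random set of $\min\{m,n\}$ points. Such a procedure can simulate $m$ independent uniform draws. Clearly $m_\infty\le m_T\le m_{\rm u}$.

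\section{Problem Formulation and Approach}

Given $m_\infty(\eps)\le q$, we want the largest possible values of $m_{\rm u}(\alpha)$ and $m_T(\alpha)$ over all pools and classes.

Once its random seed is fixed, an active learner with $q$ queries has at most $K^q$ outputs. Choosing among them from a uniform sample costs about $q\log K$ labels. To do better, we first shrink the label set. We assign lists $\Lambda^0_i=[K],\Lambda^1_i,\dots,\Lambda^{s-1}_i$ to each point, and then choose $\hat g$ from a set $G$ of outputs that the learner can produce on the last lists. With $W^j=\{i:y_i\in\Lambda_i^j\}$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:dec}
L_y(\hat g)-L_y(h)\le
\underbrace{\sum_{j=1}^{s-1}A_{W^{j-1}\setminus W^j}(h)}_{\rm(I)}
+\underbrace{A_{W^{s-1}}(h)-\max_{g\in G}A(g)}_{\rm(II)}
+\underbrace{\max_{g\in G}A(g)-A(\hat g)}_{\rm(III)}.
\end{equation}
We show that about $q\rho$ uniform labels divide the logarithm of the list size by $\rho$, and add about $\eps$ to (I). Term (II) costs another $\eps$. Term (III) is small with about $q\log K/\rho^{s-1}$ labels. These costs balance at $\rho^s=\log K$.

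The lower bound shows that each of the $s$ losses of $\eps$ is real. Its pool has $s+1$ levels, each of mass below $\eps$. The labels on a level hide a description of the classifier on all lower levels. A constant number of queries in $T+1$ rounds reveals this description, whereas $M$ queries in $T$ rounds do not. Thus $T+1$ rounds lose only the highest level on which the classifier fits the labels, and $T$ rounds lose every level. Each level multiplies the description length by about $M$, so $\log K\approx M^s$.

\section{Related Work}

The nearest results concern binary classification under a known marginal. \citet{benedek} learn by minimizing over a cover, and \citet{kulkarni} show that active learners also need the logarithm of a covering number. That reasoning gives $m_{\rm u}(\eps+\gamma)=O(m_\infty(\eps)\log K/\gamma^2)$, the best general comparison we know of. It is the case $s=1$ of Theorem~\ref{thm:upper}(a), which we do not claim as new. \citet{hu} characterize the corresponding binary estimation problem by metric entropy. \citet{feldman} separates agnostic learning with and without membership queries under the uniform distribution, assuming one-way functions. That separation concerns running time, whereas ours concerns labels and is unconditional.

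In passive multiclass learning, \citet{daniely} find a $\log K$ gap between different empirical risk minimizers. Shrinking the label set to lists is an idea of \citet{brukhim}. Our weighting step adapts the multiplicative-weights label reduction of \citet{hanneke}; see also \citet{moran}. What we add is the use of an active learner to show that the lists serve the whole class, together with the iteration and its optimality. The lower bound uses secret sharing \citep{shamir} and pointer chasing \citep{nisan}. \citet{canonne} use encoded pointers to obtain a round hierarchy in property testing.

\section{Algorithm}

Fix an active learner $\mathcal B$ with budget $q\ge1$, and integers $s\ge1$ and $a\le K$. For lists $\Lambda=(\Lambda_i)$ and a seed $\omega$, let $G_\omega(\Lambda)$ be the set of outputs of $\mathcal B$ with seed $\omega$, over all labelings $z$ with $z_i\in\Lambda_i\cup[a]$ for every $i$. Computing this set needs no labels. Counting leaves of the decision tree gives
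\[
\log|G_\omega(\Lambda)|\le q\,\kappa(\Lambda),\qquad \kappa(\Lambda):=\log\big(a+\max_i|\Lambda_i|\big).
\]

The subroutine $\textsc{Lists}(G,\lambda,m)$ starts with weight one on each $g\in G$ and takes $m$ steps. At the start of a step, the list at $i$ consists of the labels $c$ for which $\{g:g_i=c\}$ carries at least a $1/\lambda$ share of the weight. The step labels a fresh uniform point $i$. If $y_i$ is not on its list, the weight of every $g$ with $g_i=y_i$ is multiplied by $\lambda$. The subroutine returns the lists of a uniformly random step.

\begin{algorithm}[h]
\caption{Uniform Sampling with List Reduction}\label{alg}
\begin{algorithmic}
\STATE Set $\rho=\lceil(\log 2K)^{1/s}\rceil$, and $\Lambda_i^0=[K]$ for all $i$.
\FOR{$j=1,\dots,s-1$}
\STATE Set $\lambda=2^{a+\kappa(\Lambda^{j-1})/\rho}$.
\STATE For $r=1,\dots,a$, draw a fresh seed $\omega$ and set $\Gamma^r=\textsc{Lists}(G_\omega(\Lambda^{j-1}),\lambda,aq\rho)$.
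\STATE Set $\Lambda^j_i=\Gamma^1_i\cup\dots\cup\Gamma^a_i$ for all $i$.
\ENDFOR
\STATE Draw a fresh seed $\omega$, and label $a^2q(4a+\rho)$ fresh uniform points.
\RETURN a member of $G_\omega(\Lambda^{s-1})$ with the fewest mistakes on these points.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first limit the gain of every querying rule, on every pool and class.

\begin{theorem}\label{thm:upper}
Let $q,s\ge1$ be integers and $\gamma\in(0,1)$. Put $a=\lceil4s/\gamma\rceil$ and
\[
m=a^2q\big(s\lceil(\log2K)^{1/s}\rceil+4a\big).
\]
\begin{enumerate}
\item[(a)] If $m_\infty(\eps)\le q$, then $m_{\rm u}(s\eps+\gamma)\le m$.
\item[(b)] If some estimator with $q$ labels has error at most $\eps/2$, then some uniform estimator with $m$ labels has error at most $(s+1)\eps/2+\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The next theorem shows that one extra round can deliver the whole gain allowed by part (a).

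\begin{theorem}\label{thm:lower}
Let $s,T\ge1$ be integers, $\eps\in(0,1)$, and $0<\alpha<\min\{1,(s+1)\eps\}$. There are $c,q_0,K_0>0$, depending only on these parameters, such that for all $q\ge q_0$ and $K\ge K_0$ some pool and class have the following properties.
\begin{enumerate}
\item[(a)] A $(T+1)$-round estimator with $q$ labels has error at most $\eps/2$. Hence $m_{T+1}(\eps)\le q$.
\item[(b)] $m_T(\alpha)\ge c\,q(\log K)^{1/s}$, even if the labeling is promised to lie in $\cH$. Hence every $T$-round estimator with error at most $\alpha/2$ needs as many labels.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Taking $s=\lfloor\alpha/\eps\rfloor$ and $\gamma=\alpha-s\eps$ in the two theorems gives the staircase.

\begin{corollary}\label{cor}
Fix $T\ge1$ and $0<\eps<\alpha<1$ with $\alpha/\eps$ not an integer. For all sufficiently large $q$ and $K$,
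\[
\sup\big\{m_T(\alpha):\ n\ge1,\ \cH\subseteq[K]^n,\ m_\infty(\eps)\le q\big\}
=\Theta\big(q\,(\log K)^{1/\lfloor\alpha/\eps\rfloor}\big).
\]
The same holds with $m_{\rm u}$ in place of $m_T$, and with $m_{T+1}$ in place of $m_\infty$.
\end{corollary}

\begin{example}
Suppose that $q$ queries give excess loss $0.1$. In the worst case, uniform sampling needs $\Theta(q\log K)$ labels to reach $0.15$, $\Theta(q\sqrt{\log K})$ to reach $0.25$, and $\Theta(q\sqrt[3]{\log K})$ to reach $0.35$.
\end{example}

\begin{remark}
Theorem~\ref{thm:lower}(b) applies to $T$ iterations of ALIS with any sampling distributions and any retraining rule. With the zero-one pseudo-loss, it applies to any number of iterations, since all queries can then be drawn in advance. Its proof needs only a bound on the expected number of labels, so Bernoulli querying is covered.
\end{remark}

So far the active learner has been assumed good at one accuracy. If it is good at all accuracies, the gain becomes much smaller but remains unbounded.

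\begin{theorem}\label{thm:all}
(a) If $m_\infty(\eps)\le D\eps^{-p}$ for all $\eps\in(0,1)$, then for all $\alpha\in(0,1)$,
\[
m_{\rm u}(\alpha)=O_p\big(D\,(\alpha^{-1}\log\log2K)^{p+3}\big).
\]
(b) For every $T\ge1$ and all sufficiently large $K$, some pool and class satisfy $m_{T+1}(\eps)=O_T(\eps^{-T-7})$ for all $\eps\in(0,1)$, and $m_T(1/2)=\Omega_T(\log\log K/\log\log\log K)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\section{Conclusion}

For the zero-one loss, pseudo-loss sampling is uniform sampling. At fixed accuracies, the largest factor that any querying rule can save over it is of order $(\log K)^{1/\lfloor\alpha/\eps\rfloor}$, and one additional round can be worth this entire factor. Two exponents remain undetermined. For learning at an integer ratio $\alpha/\eps=s\ge2$, and for estimation at a ratio strictly between $s\ge2$ and $s+1$, our bounds give $1/s$ from below and $1/(s-1)$ from above. We have counted labels only, and Algorithm~\ref{alg} is not computationally efficient.

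\appendix
\section{Proofs}

\subsection{Upper bounds}\label{app:upper}

In the first three lemmas, $\mathcal B$ has excess loss at most $\eps$, the labeling $y$ is fixed, $a\le K$, and $n\ge aq$.

\begin{lemma}\label{lem:cover}
For all lists $\Lambda$ and every $W\subseteq\{i:y_i\in\Lambda_i\}$,
\[
\E_\omega\max_{g\in G_\omega(\Lambda)}A_W(g)\ge\max_{h\in\cH}A_W(h)-\eps-2/a.
\]
\end{lemma}
\begin{proof}
Let $z$ equal $y$ on $W$, and have independent uniform entries in $[a]$ elsewhere. Run $\mathcal B$ on $z$. Its output $g$ lies in $G_\omega(\Lambda)$, and its expected agreement with $z$ is at least $\max_hA_W(h)-\eps$. Given the seed and the answers, the unqueried entries outside $W$ are still uniform. So the points outside $W$ contribute at most $q/n+1/a\le2/a$ to this expectation.
\end{proof}

\begin{lemma}\label{lem:lists}
Let $\lambda>1$. The lists $\Gamma=\textsc{Lists}(G,\lambda,m)$ have size at most $\lambda$, and every fixed $g\in G$ satisfies
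\[
\E\,\mu\{i:g_i=y_i\notin\Gamma_i\}\le\frac{1+(\log|G|)/m}{\log\lambda}.
\]
\end{lemma}
\begin{proof}
At most $\lambda$ labels can each carry a $1/\lambda$ share. An update multiplies less than a $1/\lambda$ share of the weight by $\lambda$, so it at most doubles the total. If $g$ is updated $N$ times, then $\lambda^N\le2^m|G|$. In a given step, $g$ is updated exactly when the fresh point $i$ has $g_i=y_i$ and $y_i$ is off the current list. Hence the left side equals $\E N/m$.
\end{proof}

\begin{lemma}\label{lem:stage}
In stage $j$ of Algorithm~\ref{alg}, the quantity $U_j=\max_{h\in\cH}A_{W^{j-1}\setminus W^j}(h)$ satisfies $\E(U_j-\eps)_+\le4/a$. Moreover, $\kappa(\Lambda^{s-1})\le4a+\rho$.
\end{lemma}
\begin{proof}
Condition on $\Lambda^{j-1}$. Put
\[
V_0=W^{j-1},\qquad V_r=\{i\in V_{r-1}:y_i\notin\Gamma_i^r\},\qquad u_r=\max_{h\in\cH}A_{V_r}(h).
\]
Then $u_0\ge\dots\ge u_a=U_j$.

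Condition further on the first $r-1$ repetitions, which fixes $V_{r-1}$. After the next seed is drawn, let $g$ maximize $A_{V_{r-1}}$ over $G_\omega(\Lambda^{j-1})$. Lemma~\ref{lem:cover} gives $\E A_{V_{r-1}}(g)\ge u_{r-1}-\eps-2/a$. This $g$ does not depend on the points drawn by \textsc{Lists}. With $\kappa=\kappa(\Lambda^{j-1})$, Lemma~\ref{lem:lists} therefore gives
\[
\E\,\mu\{i:g_i=y_i\notin\Gamma_i^r\}\le\frac{1+\kappa/(a\rho)}{a+\kappa/\rho}=\frac1a.
\]
Every other point of $V_{r-1}$ with $g_i=y_i$ is absent from $V_r$. So the conditional expectation of $\mu(V_{r-1}\setminus V_r)$ is at least $(u_{r-1}-\eps-3/a)_+$. These sets are disjoint, and summing over $r$ gives $1\ge a\,\E(U_j-\eps-3/a)_+$. The first claim follows.

For the second, $\kappa(\Lambda^j)\le\log(2a\lambda)\le2a+\kappa(\Lambda^{j-1})/\rho$. Iterate this, using $\rho\ge2$ and $\kappa(\Lambda^0)\le\log2K\le\rho^s$.
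\end{proof}

Estimation needs one more lemma. Its factor two parallels \citet{bousquet}, and its proof uses the chain rule as in \citet{yang}. We regard $L_z$ as a vector indexed by $\cH$.

\begin{lemma}\label{lem:select}
Let $\mathcal V\subseteq[0,1]^{\cH}$ be finite. There is a function $\hat v$ of $m$ independent uniform labeled points such that, for every labeling $z$,
\[
\E\|\hat v-L_z\|_\infty\le2\min_{v\in\mathcal V}\|v-L_z\|_\infty+\frac2a+\sqrt{\frac{\ln((a+1)|\mathcal V|)}{2m}}.
\]
\end{lemma}
\begin{proof}
There are finitely many labelings, the functions $\hat v$ form a compact convex set, and the risk is convex and continuous in $\hat v$. By the minimax theorem, it suffices to prove the inequality on average over an arbitrary prior on $z$, with $\hat v$ depending on the prior.

Let $Z=(v,r)$ record a point $v\in\mathcal V$ nearest to $L_z$, and its distance rounded up to a multiple $r$ of $1/a$. The entropy of $Z$ is at most $H=\ln((a+1)|\mathcal V|)$. Let $X_1,\dots,X_m$ be the labeled points. By the chain rule, $I(Z;X_{t+1}\mid X_{\le t})\le H/m$ for some $0\le t<m$.

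Put $\hat v=\E[L_z\mid X_{\le t}]$ and $v'=\E[L_z\mid X_{\le t},Z]$. Their $h$-coordinates are the two conditional probabilities that $h$ errs on $X_{t+1}$. Pinsker's and Jensen's inequalities give $\E\|\hat v-v'\|_\infty\le\sqrt{H/(2m)}$. By convexity, $v'$ lies within $r$ of $v$, as does $L_z$. Thus $\|v'-L_z\|_\infty\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n<aq$, the budget covers the whole pool. Assume $n\ge aq$, and for now $a\le K$.

(a) Algorithm~\ref{alg} draws $(s-1)a^2q\rho+a^2q(4a+\rho)=m$ points. In \eqref{eq:dec}, the expectation of (I) is at most $(s-1)(\eps+4/a)$ by Lemma~\ref{lem:stage}. That of (II) is at most $\eps+2/a$ by Lemma~\ref{lem:cover}. Let $\hat A$ be the empirical agreement on the last $m'=a^2q(4a+\rho)$ points. Since $\log|G|\le q(4a+\rho)$, Hoeffding's maximal inequality bounds the expectation of (III) by
\[
\E\max_{g\in G}\big(\hat A(g)-A(g)\big)\le\sqrt{q(4a+\rho)/(2m')}\le1/a.
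\]
The total is at most $s\eps+4s/a\le s\eps+\gamma$.

(b) Let $\mathcal B$ minimize the given estimator, and run the $s-1$ stages. Write $W=W^{s-1}$. We estimate the two parts of $1-L_y(h)=A_{[n]\setminus W}(h)+A_W(h)$ separately.

The first part lies in $[0,\sum_jU_j]$ for every $h$. Estimate it by $(s-1)\eps/2$. By Lemma~\ref{lem:stage}, the expected largest error is at most $(s-1)(\eps/2+4/a)$.

For the second part and $c\in[a]$, let $z^c$ equal $y$ on $W$ and $c$ elsewhere. Observing $y_i$ reveals $z_i^c$. Draw a fresh seed, and let $\mathcal V$ be the set of outputs of the given estimator over labelings with $z_i\in\Lambda_i^{s-1}\cup[a]$. Then $\log|\mathcal V|\le q(4a+\rho)$, and the expected distance from each $L_{z^c}$ to $\mathcal V$ is at most $\eps/2$. Applied to the last $m'$ points, Lemma~\ref{lem:select} estimates each $L_{z^c}$ with expected error at most $\eps+3/a$. Average these estimates over $c$. Since
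\[
0\le\frac1a\sum_{c=1}^a\big(1-L_{z^c}(h)\big)-A_W(h)\le\frac1a,
\]
we obtain $A_W$ with expected largest error at most $\eps+4/a$. Combine the two parts and clip to $[0,1]$. The total error is at most $(s+1)\eps/2+4s/a$.

If $K<a$, skip the stages, and define $G$ and $\mathcal V$ using all labelings. Both have size at most $K^q\le2^{aq}$. Now $W=[n]$, so no labels need to be substituted, and the final steps of (a) and (b) apply unchanged.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

\paragraph{The construction.}
The parameters are integers $s,T\ge1$, powers of two $a\ge2$ and $M\ge asT$, and $w\in(0,1/(s+1)]$ with $M^6/w$ an integer. Let $\F$ be the field of order $M^3$. A \emph{block} has $M^6/w$ points. It contains \emph{levels} $0,\dots,s$, each a copy of $\F^2$ and so a fraction $w$ of the block. The other points are \emph{filler}, on which all classifiers predict $1$.

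A classifier $h_\theta$ on the block is indexed by $\theta=(\theta_0,\dots,\theta_s)$. We call $(\theta_0,\dots,\theta_{j-1})$ its \emph{prefix of length $j$}. Level $0$ is split into $aM$ equal cells, and $\theta_0\in[a]^{aM}$ gives the label of each cell.

For $j\ge1$, fix an injective encoding of the prefixes of length $j$ in $\F^{d_j}$, with $d_j$ minimal. The parameter $\theta_j$ consists of slopes $\sigma_1,\dots,\sigma_T\in\F$ and polynomials $R_1,\dots,R_T$ of degree at most $M$. The coefficients of $R_t$ lie in $\F$ for $t<T$, and in $\F^{d_j}$ for $t=T$. Let $\sigma_{T+1}\in\F^{d_j}$ be the encoded prefix. The label of the point $(u,v)$ of level $j$ is
\begin{equation}\label{eq:label}
(\sigma_1,\xi_1,\dots,\xi_T)\in\F^{T+d_j},\qquad \xi_t=u\,\sigma_{t+1}+R_t(v-\sigma_tu).
\end{equation}
We call $\xi_t$ \emph{share $t$}. Two points on a common line of slope $\sigma_t$ satisfy
\begin{equation}\label{eq:line}
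\xi_t-\xi_t'=(u-u')\,\sigma_{t+1}.
\end{equation}
For uniform $R_t$, the values of share $t$ at up to $M+1$ points on distinct lines of slope $\sigma_t$ are independent and uniform.

Counting coefficients gives $d_{j+1}\le d_j+T+(M+1)(T-1+d_j)$, so $T+d_{j+1}\le4M(T+d_j)$. Also $(T+d_1)\log|\F|\le3(T+1)M+aM\log a$. All labels can therefore be identified with elements of $[K]$ once
\begin{equation}\label{eq:K}
\log K\ge C_0M^s,\qquad C_0=4^{s-1}(3T+3+a\log a).
\end{equation}
The pool consists of $B$ blocks, and $\cH$ allows a separate $\theta$ on each.

\begin{lemma}\label{lem:trial}
Let $\beta\in(0,1)$, $M^3\ge4T/\beta$, and $\tau=(\beta/2)(\beta/(4T))^T$. For each level $j\ge1$ there is a \emph{trial}, using $T+1$ labels in $T+1$ rounds, that returns at most one prefix of length $j$. For every labeling $y$, and every $h_\theta$ that agrees with $y$ on at least a fraction $\beta$ of level $j$, the trial returns the prefix of $\theta$ with probability at least $\tau$.
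\end{lemma}
\begin{proof}
Query a uniform point $x$ of the level and read off $\sigma_1$. For $t=1,\dots,T$, query a uniform point on the line of slope $\sigma_t$ through $x$, and solve \eqref{eq:line} for $\sigma_{t+1}$. Return the prefix encoded by $\sigma_{T+1}$. Return nothing if some step is undefined.

Let $S$ be the set on which $h_\theta$ agrees with $y$ in this level. Call $x\in S$ \emph{rich} if, for each of the $T$ slopes in $\theta_j$, the set $S$ fills at least a fraction $\beta/(2T)$ of the line through $x$. Each slope disqualifies at most a fraction $\beta/(2T)$ of the level. So $x$ is rich with probability at least $\beta/2$. If $x$ is rich and $\sigma_t$ is correct, the next query lands in $S\setminus\{x\}$ with probability at least $\beta/(2T)-M^{-3}\ge\beta/(4T)$. In that case $\sigma_{t+1}$ is correct.
\end{proof}

\begin{lemma}\label{lem:hide}
Fix a level $j\ge1$ and $\sigma_{T+1}$, and let $\theta_j$ be uniform. Compare the labels \eqref{eq:label} with those in which share $T$ is replaced by independent uniform values at all points. For any $T$-round algorithm with at most $M+1$ queries, the two transcripts have total variation distance at most $T/M$.
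\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and never repeats a query. Call a pair consisting of the slopes and the transcript \emph{good} if, for every $t\le T$, the points queried in rounds $1,\dots,t$ lie on distinct lines of slope $\sigma_t$. By the condition for $t=T$, a good pair has the same probability in both experiments. It remains to bound the total probability of the good pairs.

Consider the following simulation. In round $t$, draw $\sigma_t$ only after the queries of that round have been chosen. Abort if two points queried so far lie on a common line of slope $\sigma_t$. Otherwise answer the new points in order, as follows. Shares $r\ge t$ receive fresh uniform values. A share $r<t$ is determined by \eqref{eq:line} if an already answered point lies on the same line of slope $\sigma_r$, and is fresh and uniform otherwise. These answers use only $\sigma_1,\dots,\sigma_t$.

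The simulation finishes exactly when it produces a good pair. It gives each good pair the same probability as \eqref{eq:label} does. Indeed, in both cases the slopes are uniform, and share $r$ is uniform at the first queried point of each line of slope $\sigma_r$ and determined by \eqref{eq:line} at its other points.

Two distinct points lie on a common line of slope $\sigma_t$ for at most one value of $\sigma_t$. So the simulation aborts with probability at most $T\binom{M+1}{2}/M^3\le T/M$.
\end{proof}

\begin{lemma}\label{lem:hard}
Draw $\theta$ uniformly and independently on each block, and let $y$ be the resulting member of $\cH$. Every $T$-round learner that uses at most $BM/a$ labels in expectation satisfies
\[
\E L_y(\hat g)\ge(s+1)w(1-4/a).
\]
\end{lemma}
\begin{proof}
Let $X$ be an independent uniform point outside the filler. By Markov's inequality, the learner makes more than $M$ queries in the block of $X$ with probability at most $1/a$.

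Fix the block of $X$ and consider the following test. It queries $X$ in round one, without telling the learner. It runs the learner, and rejects as soon as the learner would exceed $M$ queries in this block. Otherwise it accepts exactly when $\hat g_X=y_X$. The test has $T$ rounds and at most $M+1$ queries in the block.

In this block, replace share $T$ by independent uniform values on levels $s,s-1,\dots,1$, in that order. When level $j$ is reached, the labels outside it no longer depend on $\theta_j$. Conditioning on all other randomness, Lemma~\ref{lem:hide} shows that this replacement changes the acceptance probability by at most $T/M$. The total change is at most $sT/M\le1/a$.

After all replacements, $\theta_0$ affects level $0$ only. If $X$ is in level $0$, the learner has queried its cell with probability at most $1/a$, and otherwise guesses its label with probability at most $1/a$. If $X$ is in another level, the learner has queried $X$ with probability at most $M^{-5}$, and otherwise guesses its last share with probability at most $M^{-3}$. So the test now accepts with probability at most $2/a$.

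Altogether $\Pr(\hat g_X=y_X)\le4/a$ in the original experiment. The levels form a fraction $(s+1)w$ of the pool, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $w$ with $1/w$ a dyadic rational and
\[
\alpha/(s+1)<w<\min\{\eps,1/(s+1)\}.
\]
Choose a power of two $a$ with $(s+1)w(1-4/a)>\alpha$, and put $\beta=(\eps-w)/6$. Let $M$ be the largest power of two satisfying \eqref{eq:K}. For large $K$, all conditions on $M$ hold, and $M\ge\frac12(C_0^{-1}\log K)^{1/s}$.

(a) We describe the estimator on one block, measuring agreement as a fraction of that block. Fix any labeling $y$. Call a prefix of length $j\in[s]$ \emph{heavy} if some classifier extending it agrees with $y$ on at least a fraction $\beta$ of level $j$. A trial returns each heavy prefix with probability at least $\tau$, so there are at most $1/\tau$ of each length. Run $J=\lceil\tau^{-1}\ln(s/(\tau\beta))\rceil$ independent trials on each level $j\ge1$, all in parallel. Let $\Pi$ consist of their outputs and the empty prefix. With probability at least $1-(s/\tau)e^{-\tau J}\ge1-\beta$, the set $\Pi$ contains every heavy prefix.

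A prefix of length $j$ determines the classifier on the filler and on the levels below $j$. In round one, also label $m_0=\lceil\beta^{-2}\ln(2sJ+2)\rceil$ independent uniform points of the block. Use them to estimate, for each prefix in $\Pi$, the agreement on the part that it determines. These points are independent of $\Pi$, so by Hoeffding's maximal inequality the expected largest error is at most $\beta$.

For a classifier $h$, take its longest prefix in $\Pi$, say of length $j$. Estimate the agreement of $h$ by the estimate for that prefix plus $w/2$, clipped to $[0,1]$. Level $j$ truly contributes a number in $[0,w]$. If $\Pi$ contains every heavy prefix, then $h$ agrees with $y$ on less than a fraction $\beta$ of each higher level. Those levels then contribute at most $\beta$ in total, simultaneously for all $h$. The expected largest error is thus at most $w/2+3\beta=\eps/2$.

This uses $q_0=sJ(T+1)+m_0$ labels, a number independent of $K$. Take $B=\lfloor q/q_0\rfloor$ and average the estimates over blocks. The triangle inequality gives (a).

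(b) By Lemma~\ref{lem:hard}, a $T$-round learner with at most $BM/a$ labels has expected loss above $\alpha$ on some $y\in\cH$. Hence $m_T(\alpha)>BM/a\ge c\,q(\log K)^{1/s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Take $s=\lceil\log\log2K\rceil$, $\eps=\alpha/(2s)$ and $\gamma=\alpha/2$. If $m_\infty(\eps)=0$, no labels are needed. Otherwise apply Theorem~\ref{thm:upper}(a) with $q=m_\infty(\eps)$, noting that $\rho=2$ and $a=O(s/\alpha)$.

(b) Use one block, with $a=16$ and $w=1/(s+1)$, and let $M$ be the least power of two with $M\ge16sT$. Let $s$ be the largest integer for which \eqref{eq:K} holds. Since $\log(C_0M^s)=O_T(s\log 2s)$, we have $s=\Omega_T(\log\log K/\log\log\log K)$. Lemma~\ref{lem:hard} gives $m_T(1/2)>M/16\ge s$.

Given $\eps$, put $\beta=\eps/5$. If $w>\beta$, label all $(s+1)M^6=O_T(\eps^{-7})$ points. Otherwise $M^3\ge4T/\beta$. Run $J=\lceil(\beta\tau)^{-1}\ln(1/\beta)\rceil$ trials in parallel, each on an independent uniform level in $[s]$. Extend each returned prefix, and the empty prefix, to a member of $\cH$. Return the best of these candidates on $\lceil\beta^{-2}\ln(J+1)\rceil$ independent uniform points labeled in round one. The total budget is $O_T(\eps^{-T-3})$.

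Fix $y$ and an optimal $h\in\cH$. Call a level $j\ge1$ \emph{dense} if $h$ agrees with $y$ on at least a fraction $\beta$ of it. The other levels $j\ge1$ contribute at most $\beta$ to $A(h)$. Put $k=\lceil\beta s\rceil$, so that $kw\le2\beta$.

If fewer than $k$ levels are dense, then $A(h)\le kw+\beta\le3\beta$, and every candidate is within $3\beta$ of optimal. Otherwise, each trial has probability at least $\beta\tau$ of choosing one of the $k$ highest dense levels and returning the prefix of $h$. Some trial does so with probability at least $1-\beta$. Its candidate equals $h$ on all lower levels, and so has agreement at least $A(h)-3\beta$. The final selection loses at most $\beta$ in expectation. The excess loss is therefore at most $5\beta=\eps$.
\end{proof}

\end{document}
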